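\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{The Exact Convergence Rate of \\ Nesterov's Method on Tame Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safavi et al.\ (2018) proved that Nesterov's accelerated method (NAM) converges at the rate $(1-\sqrt{2\kappa-1}/\kappa)^{1/2}$ on smooth strongly convex functions with condition number $\kappa$. They asked whether the analysis can reach $1-2/\sqrt{3\kappa+1}$, the best rate of NAM on quadratics. Recent counterexamples rule this out for the whole class. We prove that this rate is reached, from any initialization, whenever the objective is asymptotically homogeneous of degree two at its minimizer. No Hessian needs to exist, and every piecewise $C^2$, semialgebraic or tame function qualifies. More generally, for every stable tuning and every smooth strongly convex function, we bound the excess over the rate on quadratics by an explicit defect of homogeneity. The argument extends to FISTA without any nondegeneracy condition. We also show that the best rate of any stationary first-order method on tame functions is exactly $1-4/(1+\sqrt{8\kappa+1})$.
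\end{abstract}

\section{Introduction}

We study the minimization problem
\begin{equation}\label{eq:min}
\min_{x\in\R^p} f(x)
\end{equation}
in the following setting.

\begin{assumption}
Let $0<m<L$ and $\kappa=L/m$. The objective $f$ belongs to $S_p(m,L)$, the set of $m$-strongly convex functions on $\R^p$ with $L$-Lipschitz gradient. Its minimizer is denoted by $x_*$.
\end{assumption}

Algorithm~\ref{alg} states NAM, with a fixed step size $\alpha>0$ and a fixed momentum $\beta\ge0$. We use two notions of rate. A number $\tau$ is a \emph{uniform rate} if
\begin{equation}\label{eq:uniform}
\|x_t-x_*\|\le C_0C_1\tau^t,\qquad C_0=\sqrt{\|x_0-x_*\|^2+\|x_1-x_*\|^2},
\end{equation}
with $C_1$ independent of $f$, $p$ and the initialization. The \emph{asymptotic rate} of one run is
\[
r=\limsup_{t\to\infty}\|x_t-x_*\|^{1/t}.
\]

\begin{algorithm}[h]
\caption{NAM with parameters $\alpha,\beta$}\label{alg}
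\begin{algorithmic}[1]
\STATE Choose $x_0,x_1\in\R^p$
\FOR{$t=1,2,\dots$}
\STATE $y_t=(1+\beta)x_t-\beta x_{t-1}$
\STATE $x_{t+1}=y_t-\alpha\nabla f(y_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

On $f(x)=\mu x^2/2$, NAM is a linear recursion with characteristic polynomial
\[
\chi_\mu(z)=z^2-(1-\alpha\mu)\big((1+\beta)z-\beta\big).
\]
Let $\tau_Q=\tau_Q(\alpha,\beta)>0$ be the largest modulus of a root of $\chi_m$ or $\chi_L$. No rate valid for all quadratics in $S_p(m,L)$ is below $\tau_Q$. By \cite[Proposition 1]{Lessard}, $\tau_Q$ is smallest for
\begin{equation}\label{eq:tuning}
\alpha=\frac4{3L+m},\qquad \beta=\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+2},
\qquad\text{where it equals}\qquad \tau_{LQ}\triangleq1-\frac2{\sqrt{3\kappa+1}}.
\end{equation}
For general $f$, Safavi, Joshi, Fran\c{c}a and Bento \cite{Safavi} solved a semidefinite program from the integral quadratic constraint (IQC) framework of \cite{Lessard}. Their main theorem gives, for $\alpha=1/L$ and a suitable $\beta$, the uniform rate
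\[
\tau_S\triangleq\sqrt{1-\frac{\sqrt{2\kappa-1}}{\kappa}}\approx1-\frac{0.707}{\sqrt\kappa},
\qquad\text{whereas}\qquad \tau_{LQ}\approx1-\frac{1.155}{\sqrt\kappa}.
\]
They asked whether the gap to $\tau_{LQ}$ can be closed.

For the whole class the answer is now known to be no. The best leading constant of NAM there is $\sqrt{2/3}\approx0.816$ \cite{PT}. Moreover, no first-order method has a uniform rate below $\tau_{TM}\triangleq1-1/\sqrt\kappa$ \cite{DroriTaylor}, the rate of the triple momentum method \cite{TMM}. A better bound must therefore depend on some further property of $f$. The usual one is a Hessian at $x_*$, which permits linearization. It can fail for objectives as simple as a regularized Huber or squared hinge loss.

Our main contribution is to show that a much weaker property is enough. We attach to every $f\in S_p(m,L)$ a number $\delta\ge0$, which measures how far $f$ is from being homogeneous of degree two near $x_*$. For every tuning with $\tau_Q<1$ we prove
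\[
r\le\tau_Q+K(\delta/m)^{1/3},
\]
with $K$ independent of $f$ and $p$. The defect $\delta$ vanishes for every \emph{tame} function, that is, every function definable in an o-minimal structure on the real field \cite{Dries}. This includes any function built by finitely many arithmetic operations, roots, exponentials, logarithms and maxima. On these functions, the tuning \eqref{eq:tuning} improves $\tau_S$ to $\tau_{LQ}$, which is optimal for NAM and is below $\tau_{TM}$ for every $\kappa>1$. Nothing is lost on the other functions, since the same tuning has a uniform rate strictly below $\tau_S$. We then treat composite problems, and find the exact optimal rate on tame functions among all stationary methods.

\section{Related Work}

For $\alpha=1/L$ and Nesterov's standard momentum \cite{Nesterov}, Gannot \cite{Gannot} obtains a uniform rate with leading constant $2/3$. Pokutta and Stellato \cite{PS} characterize the exact worst-case rate of this tuning by a linear program over measures. They show that $2/3$ is sharp, and that a single function with spiral trajectories attains the worst case.

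The closest work is that of Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT}, who extend this characterization to general stationary methods. Besides the constant $\sqrt{2/3}$, they show that \eqref{eq:tuning} has the sharp constant $4/(3\sqrt3)$ on the whole class. They also observe that, for the heavy-ball differential equation, the degree of homogeneity of the objective determines the decay that their energy certifies. Flatness conditions in this spirit were used earlier for equations with vanishing friction \cite{ADR}. We turn this idea into a discrete-time bound that is exact for every $\kappa$ and every stable tuning.

Asymptotic rates for $C^2$ functions go back to Polyak \cite{Polyak}. Van Scoy and Lessard \cite{C2M} combine global stability with linearization to obtain a method with rate about $1-\sqrt{2/\kappa}$ on $C^2$ functions. Feng and Yuan \cite{FengYuan} obtain optimal local rates of NAM for $C^2$ functions under a Polyak--\L{}ojasiewicz inequality. For composite problems, Liang, Fadili and Peyr\'e \cite{LFP} linearize under partial smoothness and nondegeneracy. In our setting the dynamics can remain nonlinear at every scale, so these arguments do not apply.

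Finally, Kim and Fessler \cite{KF} tune the optimized gradient method for quadratics. We show that their method is optimal on tame functions. Our lower bound borrows three ideas: the passage from the absence of a Zames--Falb multiplier to a periodic counterexample \cite{KS}, rotating trajectories \cite{GTD,PS}, and the view of optimal rates as interpolation problems for analytic functions \cite{UPS}.

\section{Main results}

We first define the property that replaces the Hessian.

\begin{definition}
Let $h:\R^p\to\R$ have a Lipschitz gradient, fix $\bar x\in\R^p$, and let $B_h(z)=h(\bar x+z)-h(\bar x)-\ip{\nabla h(\bar x)}{z}$. The \emph{defect} of $h$ at $\bar x$ is
\[
\delta(h,\bar x)=\sup_{0<\lambda\le1}\ \limsup_{z\to0}\frac{\max\{0,\,B_h(\lambda z)-\lambda^2B_h(z)\}}{\|z\|^2}.
\]
We call $h$ \emph{regular} at $\bar x$ if $\delta(h,\bar x)=0$. We call it \emph{H\"older regular} at $\bar x$ if there are $C,\eta>0$ such that $B_h(\lambda z)-\lambda^2B_h(z)\le C\|z\|^{2+\eta}$ for all $\lambda\in(0,1]$ and all small $z$.
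\end{definition}

Below, \emph{piecewise $C^2$} means that at each point $h$ agrees with one of finitely many $C^2$ functions on $\R^p$.

\begin{theorem}\label{th:regular}
Let $h$ have a Lipschitz gradient. It is regular at $\bar x$ if $\nabla h$ has one-sided directional derivatives at $\bar x$, if $h$ is piecewise $C^2$, or if $h$ is tame. It is H\"older regular at $\bar x$ if it is semialgebraic.
\end{theorem}

\begin{proof}
The functions $q_s(d)=B_h(sd)/s^2$, $s>0$, are uniformly bounded and uniformly Lipschitz on the unit ball. Suppose that they converge pointwise to some $q$ as $s\downarrow0$. The convergence is then uniform, so
\[
\omega(s)=\sup\{|q_{s'}(d)-q(d)|:\ 0<s'\le s,\ \|d\|=1\}\to0 .
\]
For $z=sd$ with $\|d\|=1$ we have
\[
B_h(\lambda z)-\lambda^2B_h(z)=\lambda^2s^2\big(q_{\lambda s}(d)-q_s(d)\big)\le2\omega(s)s^2,
\]
and $h$ is regular.

We now check pointwise convergence. In the first case, apply dominated convergence to
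\[
q_s(d)=\int_0^1 s^{-1}\ip{\nabla h(\bar x+\xi sd)-\nabla h(\bar x)}{d}\,d\xi .
\]
In the second case, Taylor's formula shows that each cluster value of the bounded function $s\mapsto q_s(d)$ at $0$ is $\frac12d^\top\nabla^2h_i(\bar x)d$ for one of the pieces $h_i$. By continuity the cluster values form an interval, so there is only one. In the third case, $s\mapsto q_s(d)$ is definable, hence monotone near $0$ by the monotonicity theorem \cite[Ch.~3]{Dries}.

If $h$ is semialgebraic, then so is $\omega$. A semialgebraic function of $s$ that tends to $0$ as $s\downarrow0$ is $O(s^\eta)$ for some $\eta>0$ \cite[Ch.~2]{BCR}.
\end{proof}

Translate so that $x_*=0$ and $f(0)=0$, and put
\begin{equation}\label{eq:psi}
\psi(y)=\frac{f(y)-\frac m2\|y\|^2}{L-m}.
\end{equation}
This function is convex, has a $1$-Lipschitz gradient, and satisfies $\psi(0)=0$ and $\nabla\psi(0)=0$. For any such $\psi$ and any point $y$, write
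\begin{equation}\label{eq:uv}
u=\nabla\psi(y),\qquad v=y-u,\qquad \phi=\psi(y)-\tfrac12\|u\|^2 .
\end{equation}
Then $\|u\|,\|v\|\le\|y\|$. Primes and subscripts on $y$ carry over to $u$, $v$ and $\phi$. In the next statement, \eqref{eq:old} is the known inequality behind the weighted off-by-one IQC of \cite{Lessard}. Our improvement comes from \eqref{eq:new}, which has $\lambda^2$ in place of $\lambda$.

\begin{theorem}\label{th:ineq}
For all $y,y'$ and $\lambda\in(0,1]$ we have $\phi\ge0$ and
\begin{align}
\phi-\ip{u}{v-\lambda v'}&\le\lambda\phi',\label{eq:old}\\
\phi-\ip{u}{v-\lambda v'}&\le\lambda^2\phi'+\psi(\lambda z)-\lambda^2\psi(z),\qquad z=v'+u/\lambda.\label{eq:new}
\end{align}
\end{theorem}

\begin{proof}
By \cite[Theorem 2.1.5]{Nesterov}, $\psi(y')\ge\psi(y)+\ip{u}{y'-y}+\frac12\|u'-u\|^2$. This is the same as $\phi-\ip{u}{v-v'}\le\phi'$. Taking $y=0$ gives $\phi'\ge0$ for every $y'$, and taking $y'=0$ gives $\phi-\ip uv\le0$. A convex combination gives \eqref{eq:old}.

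Next, $\lambda z-y=\lambda v'-v$. Convexity at $y$ and smoothness at $y'$ give
\begin{align*}
\psi(\lambda z)&\ge\phi+\tfrac12\|u\|^2-\ip{u}{v-\lambda v'},\\
\psi(z)&\le\psi(y')+\ip{u'}{z-y'}+\tfrac12\|z-y'\|^2=\phi'+\tfrac12\|z-v'\|^2=\phi'+\tfrac1{2\lambda^2}\|u\|^2 .
\end{align*}
Subtracting $\lambda^2$ times the second line from the first gives \eqref{eq:new}.
\end{proof}

Let $a=1-\alpha m$, $\gamma=\alpha L-1$ and $\ell=a+\gamma>0$. Since $\nabla f(y)=Lu+mv$, the iterates of NAM satisfy
\begin{equation}\label{eq:rec}
x_{t+1}=ay_t-\ell u_t=av_t-\gamma u_t .
\end{equation}
The next result gives an explicit Lyapunov function for every $\rho$ down to $\tau_Q$.

\begin{theorem}\label{th:cert}
Let $a>0$, $\beta>0$, $\gamma\ge0$ and $\tau_Q\le\rho\le1$. Define
\begin{gather*}
\theta=\frac{a\beta}{\rho^2},\qquad\lambda=\frac{a(1+\beta)}{1+\theta},\qquad
N_t=\|x_{t+1}\|^2-2\lambda\ip{x_{t+1}}{x_t}+\rho^2\|x_t\|^2,\\
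V_t=a\phi_t+\frac\theta{2\ell}N_t+\frac{\gamma\lambda}{2\rho}\|u_t\|^2 .
\end{gather*}
Then $0<\theta\le1$, $0<\lambda\le\rho$, and
\begin{equation}\label{eq:N}
N_t\ge\|x_{t+1}-\lambda x_t\|^2,\qquad N_t\ge\tfrac12(\rho-\tau_Q)^2\big(\|x_{t+1}\|^2+\|x_t\|^2\big).
\end{equation}
Moreover, for $t\ge2$,
\begin{equation}\label{eq:V}
V_t-\rho^2V_{t-1}\le a\big(\phi_t-\ip{u_t}{v_t-\lambda v_{t-1}}-\rho^2\phi_{t-1}\big).
\end{equation}
\end{theorem}

\begin{proof}
The roots of $\chi_m$ have product $a\beta$, so $\theta\le1$. Factoring the two polynomials gives $\chi_m(\rho)\ge(\rho-\tau_Q)^2$ and $\chi_L(-\rho)\ge0$. Hence
\[
1-\frac\lambda\rho=\frac{\chi_m(\rho)}{(1+\theta)\rho^2}\ge\frac{(\rho-\tau_Q)^2}{2\rho^2}.
\]
This proves $\lambda\le\rho$ and the first bound in \eqref{eq:N}. The second follows from $N_t\ge(1-\lambda/\rho)(\|x_{t+1}\|^2+\rho^2\|x_t\|^2)$.

Put $d=x_{t+1}-\lambda x_t$ and $c=\rho^2x_{t-1}-\lambda x_t$. Then
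\[
d+\theta c=x_{t+1}-ay_t,\qquad \|d\|^2-\|c\|^2=N_t-\rho^2N_{t-1}.
\]
Comparing coefficients verifies the identity
\[
\ip{d+\theta c}{d}=\frac{\|d+\theta c\|^2}{1+\theta}+\frac\theta2\big(\|d\|^2-\|c\|^2\big)+\frac{\theta(1-\theta)}{2(1+\theta)}\|d-c\|^2 .
\]
Dropping the last term and writing $\xi=ay_t-x_{t+1}$, we obtain
\begin{equation}\label{eq:key}
\ip{\xi}{d}\le-\frac{\|\xi\|^2}{1+\theta}-\frac\theta2\big(N_t-\rho^2N_{t-1}\big).
\end{equation}
By \eqref{eq:rec}, $\xi=\ell u_t$ and $a(v_t-\lambda v_{t-1})=d+\gamma(u_t-\lambda u_{t-1})$. Using \eqref{eq:key} and $-2\rho\ip{u_t}{u_{t-1}}\le\|u_t\|^2+\rho^2\|u_{t-1}\|^2$, we get
\[
a\ip{u_t}{v_t-\lambda v_{t-1}}\le-\frac\theta{2\ell}\big(N_t-\rho^2N_{t-1}\big)-\frac{\gamma\lambda}{2\rho}\big(\|u_t\|^2-\rho^2\|u_{t-1}\|^2\big)-\sigma\|u_t\|^2,
\]
where
\[
\sigma=\frac\ell{1+\theta}-\gamma\Big(1+\frac\lambda\rho\Big)=\frac{a\,\chi_L(-\rho)}{(1+\theta)\rho^2}\ge0 .
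\]
Rearranging gives \eqref{eq:V}.
\end{proof}

We can now compare an arbitrary objective with the quadratics.

\begin{theorem}\label{th:all}
Let $\alpha>0$ and $\beta\ge0$ satisfy $\tau_Q<1$. For every $f\in S_p(m,L)$ and all $x_0,x_1$, NAM converges to $x_*$ and
\begin{equation}\label{eq:all}
r\le\tau_Q+K\big(\delta(f,x_*)/m\big)^{1/3},
\end{equation}
where $K$ depends only on $\alpha m$, $\alpha L$ and $\beta$. If $f$ is H\"older regular at $x_*$, then $\|x_t-x_*\|=O(t\,\tau_Q^t)$.
\end{theorem}

\begin{proof}
The gradient step obeys the standard bound $\|x_{t+1}\|\le\max\{|a|,|\gamma|\}\|y_t\|$. If $\beta=0$, this factor is $\tau_Q$. If $a\le0$, it is $\gamma$, and so $\|x_{t+1}\|\le\gamma(1+\beta)\|x_t\|+\gamma\beta\|x_{t-1}\|$. Also, $\chi_L(-\tau_Q)\ge0$ reads $\gamma(1+\beta)\tau_Q+\gamma\beta\le\tau_Q^2$. In both cases induction gives $\|x_t\|=O(\tau_Q^t)$.

So let $a,\beta>0$. If $\gamma<0$, replace $L$ by the larger number $1/\alpha$. This turns $\chi_L$ into $z^2$ and does not increase $\tau_Q$. We may thus assume $\gamma\ge0$ and apply Theorem~\ref{th:cert}.

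\emph{Convergence.} Choose $\rho\in(\tau_Q,1)$ with $\rho^2\ge a$. The last condition is equivalent to $\lambda\le\rho^2$. By \eqref{eq:old} and \eqref{eq:V}, $V_t\le\rho^2V_{t-1}$. Hence $x_t\to0$ by \eqref{eq:N}.

\emph{Rate.} For any $\rho\in[\tau_Q,1]$, combining \eqref{eq:new}, \eqref{eq:V} and $\lambda\le\rho$ gives
\begin{equation}\label{eq:step}
V_t\le\rho^2V_{t-1}+\frac a{L-m}\big(f(\lambda z_t)-\lambda^2f(z_t)\big),\qquad z_t=v_{t-1}+u_t/\lambda\to0 .
\end{equation}
Let $\rho>\tau_Q$. We have $av_{t-1}=x_t+\gamma u_{t-1}$, $\|u_t\|\le\|y_t\|$, $\theta\ge a\beta$ and $\lambda\ge a/2$. Together with \eqref{eq:N}, these give
\[
\|z_t\|^2\le K_1(\rho-\tau_Q)^{-2}V_{t-1}.
\]
Here $K_1$, and $K_2$ below, depend only on $\alpha m$, $\alpha L$ and $\beta$. Put $\epsilon=\delta(f,0)/m$. By \eqref{eq:step},
\[
V_t\le\big(\rho^2+K_2\,\epsilon\,(\rho-\tau_Q)^{-2}+o(1)\big)V_{t-1},
\qquad\text{so}\qquad r^2\le\rho^2+\frac{K_2\,\epsilon}{(\rho-\tau_Q)^2}.
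\]
If $\epsilon=0$, let $\rho\downarrow\tau_Q$. If $0<\epsilon^{1/3}\le1-\tau_Q$, take $\rho=\tau_Q+\epsilon^{1/3}$, which gives \eqref{eq:all} with $K=1+K_2/(2\tau_Q)$. For larger $\epsilon$, \eqref{eq:all} follows from $r\le1$.

\emph{H\"older regular case.} Choose $s>\tau_Q$ with $s^{2+\eta}<\tau_Q^2$, and take $\rho=\tau_Q$ in \eqref{eq:step}. By \eqref{eq:all}, $\|z_t\|=O(s^t)$, so $\sum_t\tau_Q^{-2t}\|z_t\|^{2+\eta}<\infty$. Therefore $V_t=O(\tau_Q^{2t})$. The first bound in \eqref{eq:N} now gives $\|x_{t+1}\|\le\tau_Q\|x_t\|+O(\tau_Q^t)$, and hence $\|x_t\|=O(t\,\tau_Q^t)$.
\end{proof}

The last ingredient is a uniform bound for the tuning \eqref{eq:tuning}. It uses the frequency-domain form of the off-by-one IQC, as in \cite{Gannot,PT}. Its leading constant $4/(3\sqrt3)$ is known from \cite{PT}; we need a formula valid for all $\kappa$.

\begin{theorem}\label{th:uniform}
With the tuning \eqref{eq:tuning}, NAM has the uniform rate
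\[
\tau_U\triangleq\tau_{LQ}\sqrt{\frac3{1+2\tau_{LQ}}},
\]
and $\tau_U<\tau_S$ for every $\kappa>1$.
\end{theorem}

\begin{proof}
Write $\tau=\tau_{LQ}$, $\rho=\tau_U\in(\tau,1)$ and $s=\tau/\rho$. For this tuning $a=3\gamma$, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:crit}
x_{t+1}-2\tau x_t+\tau^2x_{t-1}=-4\gamma u_t,\qquad 3\gamma v_t=x_{t+1}+\gamma u_t .
\end{equation}
Set $v_0=0$ and $\phi_0=0$. For $t\ge1$ let $U_t=\rho^{-t}u_t$ and $Z_t=\rho^{-t}(v_t-\rho^2v_{t-1})$. Summing \eqref{eq:old} with $\lambda=\rho^2$ and weights $\rho^{-2t}$ gives $\sum_{t=1}^T\ip{U_t}{Z_t}\ge0$ for all $T$.

By \eqref{eq:crit}, $Z=E-\mathcal GU$. The term $E$ is due to $x_0,x_1$. Since $s<1$, it satisfies $\|E\|_{\ell^2}\le CC_0$ with $C$ depending only on $\kappa$. The operator $\mathcal G$ is the causal convolution with generating function
\[
G(w)=\tfrac13(1-\rho w)\big(4(1-sw)^{-2}-1\big).
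\]
Suppose that $\re G\ge\varepsilon>0$ on $|w|=1$. Parseval's identity, applied to $U$ truncated at $T$, gives $\varepsilon\sum_{t\le T}\|U_t\|^2\le\sum_{t\le T}\ip{U_t}{E_t}$. Thus $\|u_t\|\le CC_0\rho^t/\varepsilon$, and \eqref{eq:crit} yields the uniform rate $\rho$.

To prove positivity, let $|w|=1$, $\zeta=1-sw$, $D=|\zeta|^2\in(0,4)$ and $k=1-s^2=\frac23(1-\tau)$. Then $2\re\zeta=D+k$ and $s^2(1-\rho w)=k/2+\tau\zeta$. Therefore
\begin{align*}
6s^2D^2\re G&=k\big(2(D+k)^2-4D-D^2\big)+\tau D(D+k)(4-D)\\
&=\tau D^2(4-D)+k^2\big(\tfrac32D^2-2D+2k\big).
\end{align*}
The last bracket is positive unless $k\le\frac13$ and $k<D<\frac43$. In that case $\tau\ge\frac12$, so $\tau D^2(4-D)>\frac43kD>2k^2D$. Hence $\re G>0$ on the whole circle.

Finally, $\kappa^{-1}=3(1-\tau)^2/(3+2\tau-\tau^2)$, and
\[
(1-\tau_U^2)^2=\frac{(1-\tau)^2(1+3\tau)^2}{(1+2\tau)^2},\qquad
(1-\tau_S^2)^2=\frac{3(1-\tau)^2(3+10\tau-5\tau^2)}{(3+2\tau-\tau^2)^2}.
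\]
The first quantity is the larger one because, for $0<\tau<1$,
\[
(1+3\tau)^2(3+2\tau-\tau^2)^2-3(1+2\tau)^2(3+10\tau-5\tau^2)=\tau^2(10+32\tau+19\tau^2-30\tau^3+9\tau^4)>0.\qedhere
\]
\end{proof}

Putting these results together gives our main theorem.

\begin{theorem}\label{th:main}
Let $f\in S_p(m,L)$, and run Algorithm~\ref{alg} with the tuning \eqref{eq:tuning} from any $x_0,x_1$. There are $C_1$ and $K$, depending only on $\kappa$, such that
\[
\|x_t-x_*\|\le C_0C_1\tau_U^t\quad\text{with }\tau_U<\tau_S,
\qquad\text{and}\qquad
r\le\tau_{LQ}+K\big(\delta(f,x_*)/m\big)^{1/3}.
\]
If $f$ is tame or piecewise $C^2$, or if $\nabla f$ is directionally differentiable at $x_*$, then
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\|x_t-x_*\|^{1/t}\le1-\frac2{\sqrt{3\kappa+1}}.
\end{equation}
If $f$ is semialgebraic, then $\|x_t-x_*\|=O(t\,\tau_{LQ}^t)$. No choice of $\alpha,\beta$ improves \eqref{eq:main} on any of these classes, and the factor $t$ cannot be removed for this tuning.
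\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{th:regular}, \ref{th:all} and~\ref{th:uniform}. Each class contains the quadratics, and $\tau_Q\ge\tau_{LQ}$ for every tuning. For $f(x)=mx^2/2$ and $x_0=x_1=1$, \eqref{eq:crit} gives $x_t=\big(1+(\tau_{LQ}^{-1}-1)t\big)\tau_{LQ}^t$.
\end{proof}

We add two complements. The first concerns the minimization of $f+g$, where $g$ is closed, proper and convex. FISTA \cite{BT} with constant momentum replaces the gradient step of Algorithm~\ref{alg} by
\begin{equation}\label{eq:fista}
x_{t+1}=\prox_{\alpha g}\big(y_t-\alpha\nabla f(y_t)\big).
\end{equation}
The Moreau envelope $e(y)=\min_x\{\alpha g(x)+\frac12\|x-y\|^2\}$ is convex, and its gradient $y-\prox_{\alpha g}(y)$ is $1$-Lipschitz. It is tame or semialgebraic whenever $g$ is.

\begin{theorem}\label{th:fista}
Let $\alpha\le1/L$, $\beta>0$ and $\tau_Q<1$, and let $x_*$ now minimize $f+g$. If $f$ is regular at $x_*$ and $e$ is regular at $\bar y=x_*-\alpha\nabla f(x_*)$, then \eqref{eq:fista} has $r\le\tau_Q$. If both are H\"older regular, then $\|x_t-x_*\|=O(t\,\tau_Q^t)$. In particular, $\alpha=1/L$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ give $r\le1-1/\sqrt\kappa$ for all tame $f$ and $g$.
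\end{theorem}

\begin{proof}
As before, assume $L=1/\alpha$ and $x_*=0$. Define $\psi$ by \eqref{eq:psi} with $B_f$, taken at $0$, in place of $f$. Then $y_t-\alpha\nabla f(y_t)=\bar y+av_t$. Theorem~\ref{th:ineq} also applies to $\tilde\psi=B_e$, taken at $\bar y$. Since $\prox_{\alpha g}(\bar y)=0$, the quantities \eqref{eq:uv} for $\tilde\psi$ at the point $av_t$ are $\tilde v_t=x_{t+1}$, $\tilde u_t=av_t-x_{t+1}$ and some $\tilde\phi_t\ge0$.

Keep $\theta,\lambda,N_t,d,\xi$ from Theorem~\ref{th:cert}. Inequalities \eqref{eq:N} and \eqref{eq:key} did not use the rule that produces $x_{t+1}$, so they still hold. Now $\xi=au_t+\tilde u_t$. With $\zeta=\tilde u_t-\lambda\tilde u_{t-1}$,
\begin{align*}
a^2\ip{u_t}{v_t-\lambda v_{t-1}}+\ip{\tilde u_t}{\tilde v_t-\lambda\tilde v_{t-1}}
&=\ip\xi d+\ip{\xi-\tilde u_t}{\zeta}\\
&\le-\tfrac\theta2\big(N_t-\rho^2N_{t-1}\big)-\tfrac12\big(\|\tilde u_t\|^2-\lambda^2\|\tilde u_{t-1}\|^2\big)-\tfrac12\|\xi-\zeta\|^2 .
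\end{align*}
Here we used $\theta\le1$ and $2\ip{\tilde u_t}\zeta=\|\tilde u_t\|^2+\|\zeta\|^2-\lambda^2\|\tilde u_{t-1}\|^2$. Thus $V_t=a^2\phi_t+\tilde\phi_t+\frac\theta2N_t+\frac12\|\tilde u_t\|^2$ satisfies
\[
V_t-\rho^2V_{t-1}\le a^2\big(\phi_t-\ip{u_t}{v_t-\lambda v_{t-1}}-\rho^2\phi_{t-1}\big)+\big(\tilde\phi_t-\ip{\tilde u_t}{\tilde v_t-\lambda\tilde v_{t-1}}-\rho^2\tilde\phi_{t-1}\big).
\]
The points that appear in \eqref{eq:new} are $z_t=(x_t+\tilde u_{t-1})/a+u_t/\lambda$ and $\tilde z_t=x_t+\tilde u_t/\lambda$. Since $\|u_t\|,\|\tilde u_t\|\le\|y_t\|$, both are $O(\sqrt{V_{t-1}})$ when $\rho>\tau_Q$. The three steps in the proof of Theorem~\ref{th:all} now apply, with two defect terms in \eqref{eq:step}. For the last claim, $\chi_m(z)=(z-1+1/\sqrt\kappa)^2$ and $\chi_L(z)=z^2$.
\end{proof}

The second complement determines how much can be gained by changing the algorithm. A \emph{stationary method} is a recursion
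\begin{equation}\label{eq:stat}
y_{t+1}=\sum_{j=0}^{n}\big(\beta_jy_{t-j}-\alpha_j\nabla f(y_{t-j})\big),\qquad\sum_{j=0}^n\beta_j=1,
\end{equation}
started from arbitrary $y_0,\dots,y_n$. The memory $n$ and the real coefficients may depend on $m$ and $L$. The query points of NAM, of the heavy-ball method and of the methods in \cite{TMM,C2M} obey such recursions. Let
\[
\tau_\star\triangleq1-\frac4{1+\sqrt{8\kappa+1}},\qquad\text{the solution in $(0,1)$ of}\qquad\frac{1+\tau}{(1-\tau)^2}=\kappa .
\]

\begin{theorem}\label{th:minimax}
Let $\kappa>1$.
\begin{enumerate}
\item If $f\in S_p(m,L)$ is regular at $x_*$, then the stationary method of \cite{KF},
\[
x_{t+1}=y_t-\tfrac1L\nabla f(y_t),\qquad y_{t+1}=x_{t+1}+\frac{\tau_\star^2}{1-1/\kappa}(x_{t+1}-x_t)+\tau_\star(x_{t+1}-y_t),
\]
satisfies $\limsup_t\|y_t-x_*\|^{1/t}\le\tau_\star$ from any initialization.
\item For every stationary method and every $\rho\in(0,\tau_\star)$, there are a dimension $p$, a semialgebraic $f\in S_p(m,L)$ and a trajectory with $\|y_t-x_*\|\ge\rho^t\|y_0-x_*\|>0$ for all $t$.
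\end{enumerate}
\end{theorem}

\begin{proof}[Proof of 1)]
Write $\tau=\tau_\star$, $a=1-1/\kappa$ and $d_t=v_t-\tau v_{t-1}$. We have $x_{t+1}=av_t$ and $a(1+\tau)=3\tau-\tau^2$. After the first step, the recursion therefore reads
\[
d_{t+1}+u_{t+1}=\tau(d_t-u_t).
\]
Define $W_t\ge0$ by $W_t^2=\phi_t+\frac14\|d_t-u_t\|^2$. Then
\[
W_t^2=\phi_t-\ip{u_t}{d_t}+\tfrac{\tau^2}4\|d_{t-1}-u_{t-1}\|^2 .
\]
By \eqref{eq:old} with $\lambda=\tau$, $W_t^2\le\tau W_{t-1}^2$. Hence $\|d_t\pm u_t\|\le2W_{t-1}$, which gives $\|u_t\|\le2W_{t-1}$ and $\|v_t\|\le\tau\|v_{t-1}\|+2W_{t-1}$. In particular $u_t,v_t\to0$. Now \eqref{eq:new} and regularity give $W_t\le\tau W_{t-1}+o(W_{t-1}+\|v_{t-1}\|)$. For any fixed $\varepsilon>0$ it follows that
\[
W_t+\varepsilon\|v_t\|\le\big(\tau+2\varepsilon+o(1)\big)\big(W_{t-1}+\varepsilon\|v_{t-1}\|\big).
\]
So $y_t=u_t+v_t$ has asymptotic rate at most $\tau+2\varepsilon$. Let $\varepsilon\downarrow0$.
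\end{proof}

\begin{proof}[Proof of 2)]
Let $\pi_\mu(w)=1-\sum_j(\beta_j-\mu\alpha_j)(w/\rho)^{j+1}$. If $\pi_m(w_0)=0$ with $|w_0|\le1$, take $f=\frac m2\|\cdot\|^2$ on $\mathbb C=\R^2$ and $y_t=(\rho/w_0)^t$. Otherwise $H=\pi_L/\pi_m=\sum_{j\ge0}H_jw^j$ is analytic near the closed unit disk and has real coefficients. Also $H(0)=1$ and $H(\rho)=\kappa$, because $\pi_\mu(\rho)=\mu\sum_j\alpha_j$. Since $\rho<\tau_\star$, we can fix $\varepsilon>0$ such that $G=H+\varepsilon$ satisfies
\begin{equation}\label{eq:ratio}
G(\rho)/G(0)>(1+\rho)/(1-\rho)^2 .
\end{equation}

\emph{Step 1: no multiplier exists.} Let $M(w)=1-\sum_{k\in\mathbb Z}h_kw^k$, where the $h_k$ are nonnegative, finitely many are nonzero, and $\sum_kh_k<1$. We claim that $\re(MG)$ is not positive everywhere on the unit circle.

The Wiener--Hopf factorization for random walks \cite[Sec.~XVIII.3]{Feller} states that $M(w)=(1-P(w))(1-Q(\bar w))$ for $|w|=1$. Here $P$ and $Q$ are power series, each with nonnegative coefficients of sum less than $1$, and $P(0)=0$. The function $F=G(1-P)/(1-Q)$ is analytic in the disk and continuous on its closure, and $MG=|1-Q|^2F$ on the circle. If $\re(MG)>0$ there, then $\re F>0$ in the disk. Harnack's inequality gives $F(\rho)/F(0)\le(1+\rho)/(1-\rho)$. On the other hand, $P(\rho)\le\rho$ and $Q(\rho)\ge Q(0)$ give $F(\rho)/F(0)\ge(1-\rho)G(\rho)/G(0)$. This contradicts \eqref{eq:ratio}.

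\emph{Step 2: separation.} Consider the functions $\re\big[(b_0+\sum_{k\ne0}b_k(1-w^k))G\big]$ on the circle, with finite sums, $b_0>0$ and $b_k\ge0$. They form a convex cone. By Step~1, it does not meet the open cone of positive continuous functions. The Hahn--Banach and Riesz theorems give a probability measure $\nu$ under which all of them have nonpositive integral. We may take $\nu$ invariant under conjugation. Put
\[
c(k)=\int w^k\,d\nu\in[-1,1],\qquad R(k)=-\int w^kH\,d\nu=-\sum_jH_j\,c(k+j).
\]
Then $R(0)\ge\varepsilon$ and $R(0)-R(k)\ge\varepsilon(1-c(k))$. In particular,
\begin{equation}\label{eq:R}
R(0)>0,\qquad R(k)\le R(0)\quad\text{for all }k\in\mathbb Z .
\end{equation}

\emph{Step 3: finite support.} We show that \eqref{eq:R} holds for some measure on the $N$th roots of unity, for some $N$. If $c(k)=1$ for some $k\ne0$, then $\nu$ is already such a measure. Otherwise $R(k)<R(0)$ for all $k\ne0$. Convolve $\nu$ with the Fej\'er kernel, which multiplies $c(k)$ by $(1-|k|/T)_+$. The new measure has a nonnegative trigonometric polynomial as its density. Its sequence $R_T$ is summable and satisfies
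\[
\big|R_T(k)-(1-|k|/T)_+R(k)\big|\le J/T,\qquad J=\sum_jj|H_j| .
\]
Fix an integer $k_0>2J/R(0)$. For $T\ge k_0$ and $|k|\ge k_0$,
\[
R_T(k)\le(1-k_0/T)R(0)+J/T<R(0)-J/T\le R_T(0).
\]
For the finitely many other $k$, $R_T(k)\to R(k)$ as $T\to\infty$. We can therefore fix $T$ with $R_T(0)>0$ and $\sup_{k\ne0}R_T(k)<R_T(0)$.

Now sample the density at the $N$th roots of unity, with weights $1/N$. This replaces $R_T(k)$ by the $N$-periodic sequence $\sum_{l\in\mathbb Z}R_T(k+lN)$. For $|k|\le N/2$ the change is at most $\sum_{|j|\ge N/2}|R_T(j)|$, which tends to $0$. So \eqref{eq:R} holds for large $N$. From now on, $\nu$ and $R$ refer to the finitely supported measure.

\emph{Step 4: the function.} View $L^2(\nu;\mathbb C)$ as a Euclidean space $\R^p$, with inner product $\ip{U}{Y}=\re\int\bar UY\,d\nu$. Let $U_t=w^{-t}$, which takes finitely many values, and set
\[
u_t=\rho^tU_t,\qquad v_t=-\rho^tHU_t,\qquad y_t=u_t+v_t,\qquad
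\Phi(v)=\frac1{2R(0)}\Big(\max_j\ip{U_j}{v}\Big)_+^2 .
\]
The function $\Phi$ is convex. Since $\ip{U_j}{v_t}=\rho^tR(j-t)$, \eqref{eq:R} shows that the maximum at $v_t$ is attained for $j=t$ and equals $\rho^tR(0)$. Hence $u_t\in\partial\Phi(v_t)$.

Let $\psi(y)=\min_v\{\Phi(v)+\frac12\|y-v\|^2\}$ and $f=\frac m2\|\cdot\|^2+(L-m)\psi$. Then $f\in S_p(m,L)$ is semialgebraic and $x_*=0$. Moreover $\nabla\psi(y_t)=u_t$, so $\nabla f(y_t)=Lu_t+mv_t$. The difference between the two sides of \eqref{eq:stat} is $(\rho/w)^{t+1}(\pi_L-H\pi_m)=0$, so $(y_t)$ is a trajectory. Finally $\|y_t\|=\rho^t\|y_0\|$, and $y_0\ne0$ because $\ip{u_0}{v_0}=R(0)>0$.
\end{proof}

\section{The pathway towards the proof}

The formulas in Theorem~\ref{th:cert} are easy to check but may look arbitrary. This section explains where they come from; no proof depends on it.

First, suppose that $f$ is exactly homogeneous of degree two. Then $\nabla f$ commutes with positive scalings, and the sequence $\rho^{-t}x_t$ obeys a recursion with the same nonlinearity as $x_t$. Proving the rate $\rho$ becomes a plain stability problem. One may then use the multiplier $1-bw$ for any $b=\lambda/\rho\in[0,1]$, whereas convexity alone permits only $b\le\rho$. Inequality \eqref{eq:new} records the cost of using the larger range when $f$ is not homogeneous.

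Second, we must choose $b$. We take the reflection coefficient of the rescaled polynomial $\chi_m$, as in the Schur--Cohn stability test. With this choice
\[
\frac{w^2}{\rho^2}\,\chi_m\Big(\frac\rho w\Big)=(1-bw)\big(1+\theta\,\Theta(w)\big),\qquad\Theta(w)=\frac{w(w-b)}{1-bw},
\]
and $|\Theta|=1$ on the unit circle. Hence $\re\,(1+\theta\Theta)^{-1}\ge(1+\theta)^{-1}$, which is \eqref{eq:key} in the frequency domain. Equality holds at $w=-1$, where a long step is most harmful. This is why the only remaining condition is $\chi_L(-\rho)\ge0$, which quadratics already impose.

Third, the equation for $\tau_\star$ is the equality case of Step~1 above. It corresponds to $P(w)=w$, $Q=0$ and $F(w)=(1+w)/(1-w)$.

\section{Numerical Results and Discussion}

Table~\ref{tab} evaluates the closed-form rates. For large $\kappa$, the bound \eqref{eq:main} reduces the asymptotic number of iterations per digit by a factor $\sqrt{8/3}\approx1.63$ relative to $\tau_S$. The factor is $\sqrt2$ relative to the best whole-class tuning of NAM \cite{PT}, and $2/\sqrt3$ relative to $\tau_{TM}$.

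\begin{table}[h]
\centering
\caption{Rates, and the constants $c$ in $1-c/\sqrt\kappa$ as $\kappa\to\infty$}\label{tab}
\begin{tabular}{c|ccc|cc}
 & \multicolumn{3}{c|}{uniform, all $f$} & \multicolumn{2}{c}{asymptotic, regular $f$}\\
$\kappa$ & $\tau_S$ \cite{Safavi} & $\tau_U$ & $\tau_{TM}$ \cite{TMM} & $\tau_{LQ}$ & $\tau_\star$\\ \hline
$2$ & $0.3660$ & $0.3465$ & $0.2929$ & $0.2441$ & $0.2192$\\
$10$ & $0.7511$ & $0.7348$ & $0.6838$ & $0.6408$ & $0.6000$\\
$100$ & $0.9268$ & $0.9208$ & $0.9000$ & $0.8847$ & $0.8635$\\
$1000$ & $0.9774$ & $0.9754$ & $0.9684$ & $0.9635$ & $0.9558$\\ \hline
$c$ & $1/\sqrt2$ & $4/(3\sqrt3)$ & $1$ & $2/\sqrt3$ & $\sqrt2$
\end{tabular}
\end{table}

Theorem~\ref{th:main} has two limitations, and neither can be removed. First, \eqref{eq:main} is false for some $f\in S_p(m,L)$ when $\kappa$ is large \cite[Theorem 2.6(a)]{PT}. Theorem~\ref{th:all} shows that any function on which a stable tuning is slower than $\tau_Q$ has a positive defect, and so is neither tame nor piecewise $C^2$. Second, the constant in $O(t\,\tau_{LQ}^t)$ depends on $f$ and on the initialization. Any finite trajectory can be reproduced by a semialgebraic function in the class, by the interpolation construction of \cite{THG}. Uniform rates therefore do not improve under tameness.

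The agreement between tame functions and quadratics is a property of the method. Polyak's heavy-ball method has rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)<\tau_\star$ on quadratics. By Theorem~\ref{th:minimax}, no stationary method has this rate on all semialgebraic functions, for any $\kappa>1$.

\section{Conclusion and Future Work}

On tame strongly convex functions, every stable tuning of NAM has the same worst-case asymptotic rate as on quadratics. The best such rate is $\tau_{LQ}$, and the best over all stationary methods is $\tau_\star$. Three questions remain open. We do not know whether the exponent $1/3$ in \eqref{eq:all} is sharp. Theorem~\ref{th:fista} does not cover steps longer than $1/L$. Finally, the dimension in our lower bound depends on the method and on $\rho$, so a smaller rate than $\tau_\star$ might be possible in a fixed dimension.

\end{document}
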